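\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\om}{\bar\omega}
\newcommand{\D}[2]{D(#1\,\|\,#2)}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\title{Sampling Hidden Canaries: The Value of Baseline Follow-up in Disease Surveillance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outbreaks of an endemic disease can be detected sooner in subpopulations known to have a high baseline risk. We ask what can be gained when the high-risk subjects must be found from their own disease records. Each subject in an infinite population has a hidden probability of disease, and an outbreak multiplies all these probabilities by the same factor. The false alarm probability must be at most $\alpha$ for every distribution of risks compatible with a known baseline mean. We assume that the largest baseline risk is at least four times the mean, and that no outbreak risk exceeds $1/2$. For an outbreak starting after $O(\log(1/\alpha))$ observations, we determine the optimal detection delay over all adaptive sampling schemes, to first order as $\alpha\to0$. It depends on the distribution of risks only through its mean and its maximum. It is attained by a scheme that knows only $\alpha$ and the baseline mean, follows a single high-risk subject, and switches to new subjects when these become more informative. The matching converse holds in finite samples. It fails for some distributions whose maximum is close to their mean.
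\end{abstract}

\section{Introduction}

Stoepker \cite{Stoepker} showed that surveillance of an endemic disease can be made much more efficient by sampling from a subpopulation with a high baseline risk, the ``canaries in the coal mine''. In his monitoring model every subject has an individual daily probability of disease. Only the subpopulation average of these probabilities is known, and the monitored sample is drawn once and then kept fixed.

This model has a second kind of canary. Within any subpopulation some subjects have a higher risk than others, and over time their records show who they are. \emph{How much sooner can an outbreak be detected by finding and following these subjects?} The difficulty is that such a canary comes without a known baseline. Frequent illness in one subject is no evidence of an outbreak, as that subject may always have been ill that often. The baseline has to be learned before the outbreak starts. A newly drawn subject has a lower risk on average, but that average is known from the outset.

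The practical message is that both sources should be used, in a particular order. One should follow the canary and compare its recent record with its past. During an outbreak this comparison gradually loses force, because outbreak data come to dominate the record. When it yields less evidence per observation than a newly drawn subject does, one should switch to new subjects. Under our assumptions no other use of individual records improves on this to first order.

\paragraph{Contributions.} We assume proportional outbreaks, a largest baseline risk of at least four times the mean, and outbreak risks of at most $1/2$. Theorem~\ref{th:bound} is a finite-sample bound on the detection probability of every adaptive scheme, in terms of the numbers of observations before and after the onset. Theorem~\ref{th:delay} shows that one scheme attains this bound to first order, without knowing the onset, the size of the outbreak or the distribution of risks. Together they give an explicit exchange rate between observations made before and during an outbreak. Appendix~\ref{app} shows that some lower bound on the ratio of the largest risk to the mean is necessary.

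Most of the work lies in Theorem~\ref{th:bound}. It must cover schemes that follow many subjects briefly, discard those who appear to be at low risk, and use the known mean to calibrate the others. We construct a least favourable null distribution and disclose information about each subject's risk gradually, so that no single observation carries too much evidence.

\paragraph{Related work.} Drawing subjects with hidden success probabilities and observing them repeatedly is the infinite-armed bandit model \cite{Berry}. Finding a subject with a high probability is studied in \cite{Jamieson}. Closest to our lower bound are the works of Lee and Valiant \cite{LeeValiant} and Wang et al.\ \cite{Wang}. The former determine, up to constant factors, the adaptive sample complexity of estimating the fraction of coins with a high bias. The latter show, for Gaussian noise, that adaptivity does not improve the worst-case order of the sample complexity for the population mean. In both works the population does not change over time, so there is no baseline period.

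Change detection in a single stream with an unknown baseline is treated in \cite{PollakSiegmund}, and for the canary's record we use the Bernoulli likelihood ratio statistic analysed in \cite{Besson}. Choosing observations against a least favourable hypothesis goes back to Chernoff \cite{Chernoff}. See \cite{Veeravalli} for change detection with controlled sampling and a known pre-change law, and \cite{Xiao} for adaptive disease surveillance under limited capacity. We know of no earlier work that determines the value of baseline follow-up when individual risks are hidden and only their mean is known.

\section{Surveillance over a fixed horizon}\label{sec:model}

A \emph{profile} is a probability distribution on $[0,1]$. There is an unlimited supply of subjects, whose baseline risks $\omega_1,\omega_2,\dots$ are drawn independently from a profile and are not observed. At each time $t=1,2,\dots$ a \emph{scheme} selects one subject, either new or seen before. It observes a case, recorded as $1$, with probability equal to that subject's current risk, and observes $0$ otherwise. Given the risks and the selected subject, the outcome is independent of the past. The selections and the alarm time $T$ may depend on all earlier outcomes and on independent randomization.

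A baseline mean $\lambda>0$ is known. We compare two scenarios.
\begin{itemize}
\item \emph{No outbreak}, with law $\PP_H$. The profile is some $H$ with mean at most $\lambda$, and subject $i$ has risk $\omega_i$ at all times.
\item \emph{Outbreak}, with law $\PP_{F,B}$. The profile is $F$, with mean $\lambda$. Subject $i$ has risk $\omega_i$ at times $t\le B$ and risk $\nu\omega_i$ at times $t>B$, where $\nu>1$.
\end{itemize}
Let $\om$ be the largest point in the support of $F$. Our assumption is
\begin{equation}\label{eq:ass}
\om\ge4\lambda\ ,\qquad \nu\om\le\tfrac12\ .
\end{equation}

Write $\D xy=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The function $x\mapsto\D{\nu x}{x}$ is convex and vanishes at zero, so $\D{\nu\om}{\om}>\D{\nu\lambda}{\lambda}$ whenever $\om>\lambda$. Hence there is a unique $w^*\in(\om,\nu\om)$ with
\begin{equation}\label{eq:wstar}
\D{\nu\om}{w^*}=\D{\nu\lambda}{\lambda}\ .
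\end{equation}
For real $B,N\ge0$ define
\begin{equation}\label{eq:I}
I(B,N)=\min_{\om\le w\le w^*}\Big\{B\,\D{\om}{w}+N\,\D{\nu\om}{w}\Big\}\ .
\end{equation}
This quantity bounds the evidence that can be collected from $B$ observations before the onset and $N$ after it.

\begin{theorem}\label{th:bound}
Assume \eqref{eq:ass}, and let $B,N\ge0$ be integers and $\alpha\in(0,1)$. Suppose a scheme satisfies $\PP_H(T\le B+N)\le\alpha$ for every profile $H$ with mean $\lambda$. Then its detection probability $\cP=\PP_{F,B}(T\le B+N)$ satisfies
\begin{equation}\label{eq:weak}
\cP\log(1/\alpha)\le I(B,N)+\log2\ ,
\end{equation}
and, for every $y>0$,
\begin{equation}\label{eq:strong}
\cP\le\alpha\,e^{I(B,N)+y}+\frac{(B+N)\big(1+\log^2(4\nu)\big)}{y^2}\ .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. The scheme in the theorem may be tailored to $F$, $\nu$, $B$ and $N$. Schemes that observe several subjects each day are covered by listing their observations one after another.

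To interpret \eqref{eq:I}, put
\[
\tau=\frac{w^*-\om}{\nu\om-w^*}\ ,\qquad \tilde w=\frac{B\om+N\nu\om}{B+N}\ .
\]
The function minimized in \eqref{eq:I} is convex, and its unconstrained minimum is at $\tilde w$. Therefore
\begin{equation}\label{eq:regimes}
I(B,N)=\begin{cases}
B\,\D{\om}{\tilde w}+N\,\D{\nu\om}{\tilde w} & \text{if } N\le\tau B\ ,\\[2pt]
B\,\D{\om}{w^*}+N\,\D{\nu\lambda}{\lambda} & \text{if } N\ge\tau B\ .
\end{cases}
\end{equation}
The first line is the evidence in a before-and-after comparison on one subject of risk $\om$. In the second line every further observation adds only $\D{\nu\lambda}{\lambda}$, the evidence from one new subject. In that regime each baseline observation is worth
\begin{equation}\label{eq:rate}
R=\frac{\D{\om}{w^*}}{\D{\nu\lambda}{\lambda}}
\end{equation}
new subjects observed during the outbreak. A Taylor expansion of \eqref{eq:wstar} gives
\[
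R\to\left(\sqrt{\frac{\om(1-\lambda)}{\lambda(1-\om)}}-1\right)^2\qquad\text{as }\nu\downarrow1\ .
\]

\section{Monitoring with an unknown onset}\label{sec:monitor}

We now let monitoring continue indefinitely and require that
\begin{equation}\label{eq:fa}
\PP_H(T<\infty)\le\alpha\quad\text{for every profile $H$ with mean at most }\lambda\ .
\end{equation}
Put $L=\log(1/\alpha)$ and $k=\lceil L^{1/4}\rceil$. The following scheme uses only $\lambda$ and $\alpha$.

\begin{enumerate}
\item \emph{Screening.} Observe $k$ new subjects in rotation, $k$ times each. A subject with the most cases becomes the canary.
\item \emph{Follow-up.} Work in rounds. In each round, first observe $k^2$ new subjects once each; we call these observations probes. Then observe the canary $k^3$ times. Let $\hat Y$ and $\hat X$ be the means of the probes and of the canary's observations in this round. Let $\bar X$ be the mean of the canary's observations over all rounds so far. Move to stage 3 if
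\begin{equation}\label{eq:switch}
\D{\hat Y\vee\lambda}{\lambda}>\D{\hat X}{\bar X}+1/k\ .
\end{equation}
\item \emph{New subjects.} Observe a new subject at every step.
\end{enumerate}

At a given time, let $X_1,\dots,X_m$ be the canary's observations from stage 2, and let $Y_1,\dots,Y_n$ be the observations from stage 3. Write $\bar X_{i:j}$ for the mean of $X_i,\dots,X_j$, and similarly for $Y$. Define
\[
G_{m,n}=\max_{0\le i\le m}\Big\{i\,\D{\bar X_{1:i}}{\bar X_{1:m}}+(m-i)\,\D{\bar X_{i+1:m}}{\bar X_{1:m}}\Big\}+n\,\D{\bar Y_{1:n}\vee\lambda}{\lambda}\ ,
\]
where terms containing an empty mean are zero. The alarm time $T^*$ is the first time at which
\[
G_{m,n}\ge L+7\log(m+n+1)\ .
\]

For $\beta\ge0$ let $d(\beta)$ be the unique solution of $I(\beta,d)=1$, that is,
\begin{equation}\label{eq:d}
d(\beta)=\max_{\om\le w\le w^*}\frac{1-\beta\,\D{\om}{w}}{\D{\nu\om}{w}}\ .
\end{equation}

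\begin{theorem}\label{th:delay}
The alarm time $T^*$ satisfies \eqref{eq:fa} for every $\alpha\in(0,1)$. Fix $F$ and $\nu$ satisfying \eqref{eq:ass}, and let $\alpha\to0$ with $B/L\to\beta\in[0,\infty)$. Then
\[
\frac{T^*-B}{L}\to d(\beta)\quad\text{in $\PP_{F,B}$-probability.}
\]
Moreover, every family of schemes satisfying \eqref{eq:fa} has $\PP_{F,B}(T\le B+xL)\to0$ for each $x<d(\beta)$.
\end{theorem}

Thus, to first order, nothing is lost by not knowing $B$, $\nu$ or $F$. By \eqref{eq:regimes},
\[
d(\beta)=\frac1{\D{\nu\lambda}{\lambda}}-R\beta\qquad\text{for }0\le\beta\le\beta^*=\frac{1}{(R+\tau)\D{\nu\lambda}{\lambda}}\ .
\]
In this range each baseline observation shortens the delay by $R$ observations. For $\beta>\beta^*$ the canary alone raises the alarm, with probability tending to one. As $\beta\to\infty$, the value $d(\beta)$ decreases to $1/\D{\nu\om}{\om}$, which is the value for a subpopulation with known baseline risk $\om$.

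\begin{rem}
Both theorems extend to finitely many disjoint subpopulations with known means $\lambda_j>0$ and a common factor $\nu$. Let $\lambda=\max_j\lambda_j$, let $\om$ be the largest risk in any subpopulation, and assume \eqref{eq:ass}. The construction proving Theorem~\ref{th:bound} applies within each subpopulation with the same $w$. Indeed, it uses $\om$ only as an upper bound on the risks that satisfies \eqref{eq:ass}, and it uses $w\le w^*$ only through $w<\nu\om$ and $\D{\nu\om}{w}\ge\D{\nu\lambda_j}{\lambda_j}$. In the scheme, draw each screened subject from a uniformly chosen subpopulation, and all other new subjects from one with mean $\lambda$. The proof of Theorem~\ref{th:delay} is unchanged. The best canary therefore need not belong to the subpopulation with the highest mean.
\end{rem}

\section{Numerical example}

Take $\lambda=0.01$ and $\nu=1.5$, as in Figure~1 of \cite{Stoepker}, and suppose the largest individual risk is $\om=0.1$. Then $w^*\approx0.1338$, $\tau\approx2.09$ and $R\approx4.9$.

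Without a baseline period the delay constant is $d(0)\approx914$. It falls linearly, through $d(50)\approx670$, to about $274$ at $\beta^*\approx131$. After that it decreases more slowly towards $82$. At $\beta=50$ the scheme stays with the canary for about $104L$ observations after the onset, and then needs about $565L$ new subjects. These values are the same for every profile with mean $0.01$ and maximum $0.1$.

\section{Final remarks}

Theorem~\ref{th:bound} holds at every sample size, but Theorem~\ref{th:delay} is a first-order statement. The cost of screening is absent from the limit, and at a given $\alpha$ it can be large if subjects with risk near $\om$ are rare. Our choice of $k$ was made for a short proof. We control the probability of a false alarm, whereas \cite{Stoepker} controls the average run length. As in the monitoring model of \cite{Stoepker}, a subject's outcomes are independent given the risk, which excludes acquired immunity.

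We do not claim that the factor four in \eqref{eq:ass} is the smallest possible. Appendix~\ref{app} shows that for factors close to one it is better to use the baseline period to screen out subjects who are not at risk. The optimal delay in that regime remains open.

\section{Mathematical derivations}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:bound}}

Write $\mu=\nu\lambda$, so that $\mu\le1/8$ by \eqref{eq:ass}. Let $\phi(x,y)=x\log(x/y)-x+y$. The Kullback--Leibler divergence of two probability vectors is the sum of $\phi$ over their coordinates. The function $\phi$ is jointly convex and homogeneous, and hence subadditive. As a function of $x$ it decreases on $[0,y]$ and increases on $[y,\infty)$.

We also use the identity
\[
\D{x}{x-e}=\int_0^e\frac{s\,ds}{(x-s)(1-x+s)}\ ,\qquad 0\le e<x\le\tfrac12\ .
\]
It shows that $\D x{x-e}$ is strictly increasing in $e$ and nonincreasing in $x$, and that
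\begin{equation}\label{eq:quad}
\D xy\ge\frac{(x-y)^2}{2x(1-x)}\qquad\text{for }0<y\le x\le\tfrac12\ .
\end{equation}

Fix $w\in[\om,w^*]$ attaining the minimum in \eqref{eq:I}, and put
\[
c_0=\D{\om}{w}\ ,\qquad c_1=\D{\nu\om}{w}\ge\D\mu\lambda\ .
\]
By the monotonicity just noted, the inequality $c_1\ge\D\mu\lambda$ implies $\nu\om-w\ge\mu-\lambda$.

\paragraph{The null profile.} We decompose $F$ into two-point laws with mean $\lambda$, as in the Skorokhod embedding \cite[Chapter~14]{Kallenberg}. Give each subject an independent \emph{label} $(a,b)$. With probability $F(\{\lambda\})$ the label is $(\lambda,\lambda)$. The remaining probability is distributed over $0\le a<\lambda<b\le\om$ according to the measure
\[
\frac{(b-a)\,F(da)\,F(db)}{\int(\omega-\lambda)_+\,F(d\omega)}\ .
\]
A subject with label $(\lambda,\lambda)$ has \emph{low} type. Any other subject has \emph{high} type with probability $\pi=(\lambda-a)/(b-a)$, and low type otherwise. The baseline risk is $a$ for the low type and $b$ for the high type. Integrating out the other coordinate of the label shows that this risk has law $F$.

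The null profile $H$ uses the same labels and the same low risk $a$. Its high risk and the probability of the high type are
\[
b'=\lambda+\frac{w-\lambda}{\om-\lambda}(b-\lambda)\ ,\qquad \pi'=\frac{\lambda-a}{b'-a}\ .
\]
Then $H$ has mean $\lambda$, and $b\le b'\le w<1/2$ and $\pi'\le\pi$. The point $(b,b')$ lies on the segment from $(\lambda,\lambda)$ to $(\om,w)$, and $(\nu b,b')$ lies on the segment from $(\mu,\lambda)$ to $(\nu\om,w)$. By convexity,
\begin{equation}\label{eq:known}
\D b{b'}\le c_0\ ,\qquad \D{\nu b}{b'}\le c_1\ ,\qquad \D{\nu x}{x}\le\frac x\lambda\,c_1\quad(0\le x\le\lambda)\ ,
\end{equation}
and
\begin{equation}\label{eq:gap}
\nu b-b'\ge\mu-\lambda\ .
\end{equation}
From now on $P=\PP_{F,B}$ and $Q=\PP_H$.

\paragraph{Reports.} We enlarge the data. All labels and the scheme's randomization are disclosed at the start; their law is the same under $P$ and $Q$. Each observation is replaced by a \emph{report}, which consists of the outcome and possibly a randomized message about the observed subject's type. The rule generating the messages may differ between $P$ and $Q$. Under each law the outcome keeps its correct conditional distribution given the types and the past. The scheme ignores labels and messages, so the law of $T$ is unaffected. We let sampling continue to time $B+N$ even after an alarm.

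Under either law the types remain independent given the disclosed data. This follows by induction from Bayes' rule, since each report depends on the types only through that of the observed subject. A subject is \emph{decided} if its type has been disclosed or its label is $(\lambda,\lambda)$. The \emph{state} of an undecided subject is the pair $(p,p')$ of conditional probabilities of the high type under $P$ and under $Q$. The initial state is $(\pi,\pi')$.

Call a report \emph{$c$-bounded} if its conditional laws $P_t$ and $Q_t$, given the data disclosed so far, satisfy
\[
\mathrm{KL}(P_t\,\|\,Q_t)\le c\qquad\text{and}\qquad P_t\le4\nu\,Q_t\ .
\]
For a decided subject we report only the outcome. By \eqref{eq:known} and $b\le b'\le1/2$, this report is $c_0$-bounded for $t\le B$ and $c_1$-bounded for $t>B$.

For an undecided subject we cannot simply disclose the type, since $\D\pi{\pi'}$ can be much larger than $c_0$ and $c_1$. We use the following two lemmas, proved in Sections~\ref{sec:l1} and~\ref{sec:l2}.

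\begin{lemma}\label{lem:before}
At a time $t\le B$, a subject in state $(\pi,\pi')$ admits a $c_0$-bounded report after which it is either decided or again in state $(\pi,\pi')$.
\end{lemma}

\begin{lemma}\label{lem:after}
At a time $t>B$, a subject whose state satisfies
\begin{equation}\label{eq:inv}
0<p'\le p\ ,\qquad \frac p\pi\le\frac{p'}{\pi'}\le1
\end{equation}
admits a $c_1$-bounded report after which it is either decided or in a state satisfying \eqref{eq:inv}.
\end{lemma}

Since $(\pi,\pi')$ satisfies \eqref{eq:inv}, we can make every report up to time $B$ $c_0$-bounded and every later report $c_1$-bounded. The log-likelihood ratio of the enlarged data is $\Lambda=\sum_{t\le B+N}Z_t$, where $Z_t$ is $\log(P_t/Q_t)$ evaluated at the $t$-th report. Under $P$, the conditional means of the $Z_t$ add up to at most $Bc_0+Nc_1=I(B,N)$.

Let $A=\{T\le B+N\}$, so that $Q(A)\le\alpha$. The data processing inequality gives
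\[
I(B,N)\ge\D{P(A)}{Q(A)}\ge P(A)\log(1/\alpha)-\log2\ ,
\]
which is \eqref{eq:weak}.

We have $Z_t\le\log(4\nu)$, and $x\log^2x\le1$ on $(0,1]$. So the conditional second moment of $Z_t$ under $P$ is at most $1+\log^2(4\nu)$. Now use
\[
P(A)\le e^{I(B,N)+y}\,Q(A)+P\big(\Lambda>I(B,N)+y\big)\ ,
\]
and apply Chebyshev's inequality to the martingale obtained by centring the $Z_t$. This gives \eqref{eq:strong}. \qed

\subsection{Proof of Lemma~\ref{lem:before}}\label{sec:l1}

We split off a part of the outcome distribution that is common to both types, so that observing it leaves the state unchanged. This device is borrowed from the splitting of Markov chains \cite{Nummelin}; see also \cite{DiaconisFill}. The size of the common part is chosen differently under $P$ and $Q$.

Put $\ell=\om/4$, and define $q\ge1$ by $w=\ell(1+q+q^2+q^3)$. Let
\[
S=1+q+q^2\ ,\qquad E=1+2q+3q^2\ ,\qquad v'=\frac{q+2}{E}\le\frac12\ ,\qquad v=q^3v'\ .
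\]
Then $1+v'=3S/E$ and $1+v=S^2/E$. It follows that
\begin{equation}\label{eq:ids}
(w-\ell)(1+v')=3\ell q(1+v)\ ,\qquad 3(q-1)(1+v)-(v-v')=q^3-1\ .
\end{equation}
Set $\Gamma=(1+v)\om$ and $\Gamma'=(1+v')w$. By \eqref{eq:ids} we have $\Gamma'-\Gamma=\ell(q^3-1)$, so $\Gamma\le\Gamma'\le3/4$.

Let $\gamma=b+v(b-a)\le\Gamma$. Under $P$ we use five reports, with the following probabilities.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $(1,\text{stay})$ & $(1,\text{high})$ & $(0,\text{high})$ & $(0,\text{low})$ & $(0,\text{stay})$\\
\midrule
Low type & $a$ & $0$ & $0$ & $\gamma-a$ & $1-\gamma$\\
High type & $a$ & $b-a$ & $\gamma-b$ & $0$ & $1-\gamma$\\
Marginal & $a$ & $\lambda-a$ & $(\lambda-a)v$ & $(b-\lambda)(1+v)$ & $1-\gamma$\\
\bottomrule
\end{tabular}
\end{center}
Under $Q$ we use the same table with $b'$, $v'$ and $\gamma'=b'+v'(b'-a)\le\Gamma'$ in place of $b$, $v$ and $\gamma$. In both cases the outcome has the correct law for each type. The two ``stay'' reports are equally likely for both types, so they preserve the state. The other three disclose the type. Each ratio of marginal probabilities is at most $\max(q^3,4)$, and $q^3\le4w/\om\le4\nu$.

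It remains to bound the divergence. The first two columns contribute nothing. The last three marginal probabilities arise from those for the label $(0,\om)$ by moving mass into the last column. The fraction moved is $a/\lambda$ from the third column and $(\om-b)/(\om-\lambda)$ from the fourth, under both $P$ and $Q$. By homogeneity and subadditivity of $\phi$, the divergence is at most $g(\lambda)$, where
\[
g(x)=\phi(xv,xv')+\phi\big((\om-x)(1+v),(w-x)(1+v')\big)+\phi(1-\Gamma,1-\Gamma')\ .
\]
The function $g$ is convex on $[0,\ell]$. Adding $\phi(x,x)=0$ to its first two terms and using subadditivity shows that $g(x)\ge g(0)$. Since $\lambda\le\ell$ by \eqref{eq:ass}, we conclude that $g(\lambda)\le g(\ell)$. We now compare $g(\ell)$ with $c_0=\phi(\om,w)+\phi(1-\om,1-w)$.

Put $s=\log q$. By \eqref{eq:ids}, the first two terms of $g(\ell)$ add up to
\[
\ell\,\phi(v,v')+3\ell(1+v)\,\phi(1,q)=\ell\,(q^3-1-3s)\ .
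\]
Also $w/\om=(1+q)(1+q^2)/4=e^{3s/2}\cosh(s/2)\cosh(s)$. Since $\log\cosh u\le u^2/2$, we get $\log(w/\om)\le 3s/2+5s^2/8$. Therefore
\begin{align*}
\frac{\phi(\om,w)}{\ell}-(q^3-1-3s)&=q+q^2-2+3s-4\log\frac w\om\\
&\ge e^s+e^{2s}-2-3s-\tfrac52s^2\ \ge\ 0\ .
\end{align*}

For the third term of $g(\ell)$, note that $w\le1/2$ gives $1-\Gamma'\ge(1-v')(1-w)$. Since $w-\om=\ell(q-1)(q^2+2q+3)$ and $q^2+2q+3\le E$, we also have
\[
\Gamma'-\Gamma=\Big(1-\frac{q+2}{q^2+2q+3}\Big)(w-\om)\le(1-v')(w-\om)\ .
\]
Together with $1-\Gamma'\le1-w$, these bounds yield
\begin{align*}
\phi(1-\Gamma,1-\Gamma')&=(1-\Gamma')\,\phi\Big(1+\frac{\Gamma'-\Gamma}{1-\Gamma'},1\Big)\\
&\le(1-w)\,\phi\Big(1+\frac{w-\om}{1-w},1\Big)=\phi(1-\om,1-w)\ .
\end{align*}
Hence $g(\ell)\le c_0$. \qed

\subsection{Proof of Lemma~\ref{lem:after}}\label{sec:l2}

The probabilities of a case under $P$ and $Q$ are $r=\nu a+\eta$ and $r'=a+\eta'$, where
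\[
\eta=\nu(b-a)p=\nu(\lambda-a)\frac p\pi\ ,\qquad \eta'=(b'-a)p'=(\lambda-a)\frac{p'}{\pi'}\ .
\]
By \eqref{eq:gap} we have $\nu(b-a)\ge b'-a$. Together with \eqref{eq:inv} this gives
\begin{equation}\label{eq:eta}
\eta'\le\eta\le\nu\eta'\ ,\qquad r'\le\lambda\ ,\qquad 0\le r-r'\le(\nu-1)r'\le\mu-\lambda\ .
\end{equation}
An outcome $0$ without a message would change the state to
\[
p_+=p\,\frac{1-\nu b}{1-r}\ ,\qquad p'_+=p'\,\frac{1-b'}{1-r'}\ .
\]
We disclose the type outright only when this update would reverse the order of $p$ and $p'$. At that moment they are close, so the disclosure carries little evidence.

\paragraph{Case 1: $p_+\ge p'_+$.} We use three reports: $(1,\text{stay})$, $(1,\text{high})$ and $0$. Under $P$, the first has probability $\nu a$ for either type, and the second has probability $\nu(b-a)$ for the high type and zero for the low type. Under $Q$ the corresponding probabilities are $a$ and $b'-a$. The marginal laws are $(\nu a,\eta,1-r)$ and $(a,\eta',1-r')$, whose ratios are at most $\nu$. Their divergence is
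\[
\phi(\nu a,a)+\phi(\eta,\eta')+\phi(1-\nu a-\eta,\,1-a-\eta')\ .
\]
This is increasing in $\eta$ on $[\eta',\nu\eta']$. At $\eta=\nu\eta'$ it equals $\D{\nu r'}{r'}$, which is at most $c_1$ by \eqref{eq:known}.

The first report preserves the state and the second decides the subject. For the third, \eqref{eq:eta}, \eqref{eq:gap} and $r\le\nu b$ give
\[
\frac{1-r'}{1-r}=1+\frac{r-r'}{1-r}\le1+\frac{\nu b-b'}{1-\nu b}=\frac{1-b'}{1-\nu b}\ .
\]
Hence $p_+/p\le p'_+/p'\le1$. Since $p_+\ge p'_+>0$ in this case, the new state satisfies \eqref{eq:inv}.

\paragraph{Case 2: $p_+<p'_+$.} We report both the outcome and the type. Let $\theta=\frac{p(1-p')}{p'(1-p)}\ge1$. An outcome $0$ multiplies the odds of the high type by $\frac{1-\nu b}{1-\nu a}$ under $P$ and by $\frac{1-b'}{1-a}$ under $Q$. So in this case
\begin{equation}\label{eq:theta}
\theta<\frac{(1-b')(1-\nu a)}{(1-\nu b)(1-a)}\le2\ .
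\end{equation}
In particular $p/p'\le2$, and the likelihood ratio of each report is at most $2\nu$.

Let $h(\theta)=(\theta-1)^2/\theta$, which is increasing for $\theta\ge1$. We claim that
\begin{equation}\label{eq:h}
h(\theta)\le\frac{b-a}{\lambda}\,c_1\ .
\end{equation}
Suppose first that $b\ge2a$. By \eqref{eq:theta}, $\theta\le(1-b')/(1-\nu b)$. Using \eqref{eq:quad}, \eqref{eq:known} and $\nu\le1/(8\lambda)$, we get
\[
h(\theta)\le\frac{(\nu b-b')^2}{(1-b')(1-\nu b)}\le\frac{2\nu b}{1-b'}\,c_1\le4\nu b\,c_1\le\frac{b}{2\lambda}\,c_1\le\frac{b-a}\lambda\,c_1\ .
\]
Suppose next that $b<2a$. Then $b-a<\lambda$, $\nu a\le1/8$ and $\nu b\le1/4$. Replacing $b'$ by $b$ in \eqref{eq:theta} gives
\[
h(\theta)\le\frac{(\nu-1)^2(b-a)^2}{(1-a)(1-\nu a)(1-b)(1-\nu b)}\le4(\nu-1)^2(b-a)^2\le4(\mu-\lambda)^2\,\frac{b-a}{\lambda}\ .
\]
By \eqref{eq:quad} and $\mu\le1/8$, we have $4(\mu-\lambda)^2\le\D\mu\lambda\le c_1$. This proves \eqref{eq:h}.

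Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, and using $p\le\pi$ and \eqref{eq:h}, we obtain
\[
\D p{p'}\le\frac{(p-p')^2}{p'(1-p')}=p(1-p)\,h(\theta)\le(1-p)\Big(1-\frac a\lambda\Big)c_1\ .
\]
By the chain rule and \eqref{eq:known}, the divergence of the report is
\[
\D p{p'}+p\,\D{\nu b}{b'}+(1-p)\D{\nu a}{a}\le(1-p)\Big(1-\frac a\lambda\Big)c_1+p\,c_1+(1-p)\frac a\lambda\,c_1=c_1\ .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:delay}}

\paragraph{False alarms.} Let $H$ have mean $\lambda_0\le\lambda$. Condition on the screening data and on the canary's risk $\omega$. We may generate in advance two independent infinite sequences: $X_1,X_2,\dots$ independent Bernoulli($\omega$), and $Y_1,Y_2,\dots$ independent Bernoulli($\lambda_0$).

Fix $(i,m,n)$ and put $u=m+n$. The pooled mean $\bar X_{1:m}$ minimizes
\[
y\mapsto i\,\D{\bar X_{1:i}}{y}+(m-i)\,\D{\bar X_{i+1:m}}{y}\ .
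\]
So the value of the statistic at the split point $i$ is at most
\[
W=i\,\D{\bar X_{1:i}}{\omega}+(m-i)\,\D{\bar X_{i+1:m}}{\omega}+n\,\D{\bar Y_{1:n}}{\lambda_0}\ .
\]
A binomial$(j,y)$ variable equals $jx$ with probability at most $e^{-j\D xy}$. Hence each of the at most $(u+1)^3$ triples of counts has probability at most $e^{-W}$, with $W$ evaluated at that triple. For given $u$ there are at most $(u+1)^2$ choices of $(i,m,n)$, and no alarm is possible at $u=0$. A union bound gives
\[
\PP_H(T^*<\infty)\le\sum_{u\ge1}(u+1)^5\,\alpha\,(u+1)^{-7}\le\alpha\ .
\]

\paragraph{Lower bound on the delay.} It suffices to consider $0\le x<d(\beta)$. For $N=\lfloor xL\rfloor$ we have $I(B,N)/L\to I(\beta,x)<1$. Apply \eqref{eq:strong} with $y=(1-I(\beta,x))L/2$. Both terms on the right tend to zero.

\paragraph{Delay of $T^*$.} Fix $x>d(\beta)$, put $t=B+\lfloor xL\rfloor$, and let sampling continue to time $t$ regardless of alarms. The alarm threshold at time $t$ is $L+O(\log L)$, and $I(\beta,x)>1$. So it suffices to show that at time $t$
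\begin{equation}\label{eq:goal}
G_{m,n}/L\ge I(\beta,x)-o_P(1)\ .
\end{equation}

In the screening stage, the count of subject $i$ has conditional mean $\omega_is_i$, for deterministic numbers $s_i\ge k$. Because of the rotation, $|s_i-s_1|\le\nu-1$, wherever the onset falls. By Hoeffding's inequality and a union bound, all $k$ counts are within $o_P(k)$ of their conditional means. Also $\max_{i\le k}\omega_i\to\om$ in probability. Hence the canary's baseline risk tends to $\om$ in probability.

Generate in advance all rounds of stage 2 that could begin by time $t$. There are $O(k)$ of them, each of length $o(L)$. Screening and probes together take $o(L)$ steps. By Hoeffding's inequality, with probability tending to one every $\hat X$ and $\hat Y$ is within $k^{-2/3}$ of its mean given the canary's risk. Consequently, at the end of a round finishing at time $zL$,
\[
\bar X=f(z)+o_P(1)\ ,\qquad f(z)=\om+(\nu-1)\om\,(1-\beta/z)_+\ ,
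\]
uniformly over $z$ bounded away from zero. For $0<z<(1+\tau)\beta$ we have $f(z)<w^*$, and for $z>(1+\tau)\beta$ we have $w^*<f(z)\le\nu\om$.

In a round whose probes all precede the onset, the left side of \eqref{eq:switch} is $O(k^{-4/3})$, so there is no switch when $k$ is large. In every other round the canary is observed only after the onset, so $\hat X=\nu\om+o_P(1)$. In these rounds the left side of \eqref{eq:switch} is at most $\D\mu\lambda+o_P(1)$, and it equals $\D\mu\lambda+o_P(1)$ in all of them except possibly the first.

By \eqref{eq:wstar}, for $y\in[\om,\nu\om]$ the difference $\D\mu\lambda-\D{\nu\om}{y}$ has the sign of $y-w^*$. So if $\sigma$ is the time at which stage 2 ends, then
\[
\frac{\min(\sigma,t)}L\to\beta+x_1\quad\text{in probability},\qquad\text{where } x_1=\min(x,\tau\beta)\ .
\]
At time $t$ we therefore have $m/L\to\beta+x_1$ and $n/L\to x-x_1$. All but $o_P(L)$ observations of stage 3 follow the onset. Hence the last term of $G_{m,n}$, divided by $L$, tends to $(x-x_1)\D\mu\lambda$. If $\beta=0$, this already gives \eqref{eq:goal}.

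If $\beta>0$, take as split point $i$ the number of the canary's stage 2 observations that precede the onset. Then $i/L\to\beta$, $\bar X_{1:i}\to\om$ and $\bar X_{i+1:m}\to\nu\om$ in probability. With $w_1=(\beta\om+x_1\nu\om)/(\beta+x_1)$ we obtain
\[
G_{m,n}/L\ge\beta\,\D{\om}{w_1}+x_1\,\D{\nu\om}{w_1}+(x-x_1)\,\D\mu\lambda-o_P(1)\ .
\]
If $x\le\tau\beta$ then $x_1=x$, and otherwise $w_1=w^*$. In both cases the right side is $I(\beta,x)-o_P(1)$, by \eqref{eq:wstar} and \eqref{eq:regimes}. This proves \eqref{eq:goal}. \qed

\appendix
\section{Failure of the formula when the largest risk is close to the mean}\label{app}

The quantities $w^*$, $I$ and $d$ are defined whenever $\om>\lambda$. The next result shows that the first condition in \eqref{eq:ass} cannot be dropped.

\begin{prop}
Fix $\nu>1$ and $0<\om\le1/(2\nu)$. Let $F$ put mass $\varepsilon$ at $0$ and mass $1-\varepsilon$ at $\om$, so that $\lambda=(1-\varepsilon)\om$. For every sufficiently small $\varepsilon>0$ there are $\beta>0$, $x<d(\beta)$ and schemes satisfying \eqref{eq:fa} such that $\PP_{F,B}(T\le B+xL)\to1$ as $\alpha\to0$, where $B=\lfloor\beta L\rfloor$.
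\end{prop}

\begin{proof}
Put $\mu=\nu\lambda$, $c=\D\mu\lambda$ and $\psi=\log\frac{\mu(1-\lambda)}{\lambda(1-\mu)}$. Both $c$ and $\psi$ have positive limits as $\varepsilon\to0$. Choose an integer $m=O(\log(1/\varepsilon))$ with $\mu(1-\om)^m\psi\le\varepsilon c/2$. Fix $\beta\in(0,m/c)$ and
\[
y>\frac1c-\Big(1-\frac\varepsilon2\Big)\frac\beta m\ .
\]

During the first $B$ steps, screen $\lfloor B/m\rfloor$ subjects by observing each of them $m$ times. Afterwards, observe once more each screened subject who had a case, and then observe $\lceil yL\rceil$ new subjects. Give a subject the score $U=1$ if it had a case after time $B$, and $U=0$ otherwise. Raise the alarm at the end if
\[
\Lambda=\sum\Big(U\psi+\log\frac{1-\mu}{1-\lambda}\Big)\ge L\ ,
\]
where the sum runs over all screened and new subjects. Otherwise never raise it.

Without an outbreak the scores are independent with means at most $\lambda$. So $e^\Lambda$ has mean at most one, and \eqref{eq:fa} follows from Markov's inequality.

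Under the outbreak, a new subject contributes $c$ to the mean of $\Lambda$. A screened subject contributes $c-\mu(1-\om)^m\psi\ge(1-\varepsilon/2)c$. By the law of large numbers the alarm is raised with probability tending to one. The scheme uses at most $\big(y+(1-\varepsilon)\beta/m+o_P(1)\big)L$ observations after time $B$. By the choice of $y$, every
\[
x>\frac1c-\frac{\varepsilon\beta}{2m}
\]
can thus be achieved.

On the other hand, \eqref{eq:d} gives $d(\beta)\ge1/c-\beta\,\D{\om}{w^*}/c$. The derivative of $w\mapsto\D{\nu\om}{w}$ at $\om$ is nonzero, so \eqref{eq:wstar} implies $w^*-\om=O(\varepsilon)$, and hence $\D{\om}{w^*}=O(\varepsilon^2)$. For small $\varepsilon$ this is less than $\varepsilon c/(2m)$, so $x$ can be taken below $d(\beta)$.
\end{proof}

\end{document}
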